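# The 2-Norm Is the Small-Body Propellant Cost of Every Attitude-Controllable Layout of Impulsive Thrusters

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the propellant needed by a rigid spacecraft with body-fixed, one-sided thrusters when its size $\ell$ is small compared with its maneuver. Rendezvous planners usually discard the attitude and minimize the sum of the 2-norms of the velocity increments, which is only a lower bound on propellant. We consider fixed-time rendezvous among obstacles under Clohessy-Wiltshire-Hill (CWH) dynamics, with ideal impulses, no limit on spin rate, and all twelve states prescribed at both ends. Three results are proved. (i) For every inertia tensor and every thruster layout that leaves the attitude controllable, the minimum propellant tends to the point-mass optimum as $\ell\to0$. (ii) If the principal moments are distinct, then almost every such layout, including layouts of two thrusters, can fly any collision-free point-mass plan with excess $O(\sqrt\ell)$. No layout improves this order on a nondegenerate two-impulse rendezvous. (iii) On such a body, one thruster in general position suffices, with excess $O(\ell^{1/3})$, provided that the end spins lie in an explicit open cone and the plan begins and ends with sufficiently long coasts.

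## I. Introduction

Propellant is spent by individual thrusters, each of which pushes in one body-fixed direction and usually exerts a torque. Its true consumption therefore depends on the attitude and on which thrusters still work. Planning with all twelve states is expensive, so guidance algorithms commonly treat the vehicle as a point mass and charge each velocity increment by its Euclidean length. This cost is exact for a freely steerable engine, while other norms are associated with fixed thrusters [2].

Starek, Schmerling, Maher, Barbee and Pavone [1] use the 2-norm in a sampling-based CWH planner that tolerates stuck-off thrusters. They prescribe the attitude and allocate each increment to a torque-free combination of thrusters. In their experiments the allocated propellant exceeds the 2-norm by 24.5% to 47%. They leave open how close their plans are to the true propellant optimum, and propose the inclusion of attitude states as future work.

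When parallel thrusters balance one another, the gap can be closed by turning before each burn. Failures can remove this option. Without such a balanced group, torque-free firing loses a fixed fraction of the impulse at every attitude, and two or three thrusters in general position cannot fire without torque at all. Recent studies treat these losses numerically. Sato et al. [3] enumerate layouts that can produce every force and torque, and their thrust measure more than doubles between twelve thrusters and the minimum of seven. Yoshimura and Kojima [4] optimize fault-tolerant layouts, and Sims and Wolek [5] include allocation in trajectory optimization. The theory of underactuated vehicles has concentrated on controllability. Examples are Crouch's work on pairs of gas jets [6], Lynch's on planar bodies with one-sided thrusters [7], and the attitude controllers of [8]. To our knowledge, the minimum propellant of such vehicles has not been determined.

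The objective of this paper is to show that the allocation loss can be removed entirely at leading order. Let $J^*$ be the point-mass optimum and $J_\ell$ the minimum propellant of a rigid body of size $\ell$. For ideal impulses and unrestricted spin, we prove that $J_\ell\to J^*$ for every attitude-controllable layout. For almost every such layout on a body with distinct principal moments, the excess on a nondegenerate two-impulse rendezvous has order exactly $\sqrt\ell$. Two surviving thrusters thus achieve the same order as a fully actuated vehicle. A single thruster in general position also attains the point-mass cost in the limit, under conditions on the end spins and coasts.

The method is to fire one thruster at a time and let the body tumble between pulses. Firing in phase with a spin is standard on spin-stabilized satellites [9]. Here, however, each pulse changes the spin by an amount comparable to the spin itself. Two facts make this manageable. A thruster's torque is perpendicular to its force, and the classical precession angle of a free body [10] diverges near the separatrix of Euler's equations. Together they give sequences of exactly parallel pulses that do not accumulate spin.

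Section II formulates the problem. Section III collects facts about attitude motion, and Section IV constructs efficient burns. Section V converts point-mass plans into rigid-body maneuvers and proves the main theorems. The Appendix proves an auxiliary steering lemma by standard methods of geometric control [11–14].

## II. Problem Formulation

### A. System Dynamics

Let $x=(r,v)\in\mathbb R^6$ be the state of the chaser's center of mass in the target's rotating frame. Between impulses it obeys the CWH equations $\dot x=Ax$, and impulses enter through $B=[\,0\ \ \mathrm{Id}\,]^{\mathsf T}$. We use only that $\dot r=v$ and that $(A,B)$ is controllable.

Fix a final time $T>0$, and let $H(t)$ be the rotation from inertial axes to the target frame. Inertial increments $\Delta v_j$ at times $t_j\in[0,T]$ give

$$x(T)=e^{AT}x_0+\sum_jG(t_j)\Delta v_j,\qquad G(t)=e^{A(T-t)}BH(t).\tag{1}$$

The chaser has constant mass and fits in a ball of radius $\ell$ about its center of mass. Its inertia per unit mass is $\ell^2\mathbb I$, where $\mathbb I=\operatorname{diag}(I_1,I_2,I_3)$ in body axes $e_1,e_2,e_3$ and $0<I_1\le I_2\le I_3$. Its attitude state is $z=(R,\Pi)$. Here $R\in SO(3)$ maps body axes to inertial axes, and $\Pi=\mathbb I\Omega$ is the normalized momentum for angular velocity $\Omega$. During a *coast*,

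$$\dot R=R\widehat\Omega,\qquad\dot\Pi=\Pi\times\Omega,\tag{2}$$

where $\widehat\Omega y=\Omega\times y$. The inertial momentum $R\Pi$ is then constant.

The *layout* is the finite set of working thrusters. Thruster $k$ is at $\ell\rho_k$ and pushes along a unit vector $d_k$. Its torque vector $b_k=\rho_k\times d_k$ satisfies

$$b_k\cdot d_k=0.\tag{3}$$

A *pulse* of impulse $u\ge0$ per unit mass produces

$$\Delta v=uRd_k,\qquad\Delta\Pi=(u/\ell)\,b_k.$$

A *schedule* is a finite sequence of coasts and pulses.

### B. Cost Functionals

Fix an open set $\mathcal O\subset\mathbb R^3$ of collision-free positions, and boundary states $(x_0,z_0)$ and $(x_1,z_1)$.

**Definition 1 (Planning Problems).** A *plan* is a finite sequence of increments that takes $x_0$ to $x_1$ in time $T$ with $r(t)\in\mathcal O$ throughout. Its cost is $\sum_j|\Delta v_j|$, and $J^*$ is the infimum of these costs. The *minimum propellant* $J_\ell$ is the infimum of $\sum_ju_j$ over schedules that take $(x_0,z_0)$ to $(x_1,z_1)$ in time $T$ and keep the ball of radius $\ell$ about $r(t)$ in $\mathcal O$.

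Every such schedule defines a plan, so $J_\ell\ge J^*$. All data other than $\ell$ are held fixed as $\ell\to0$. By linearity of (1), this is equivalent to enlarging the maneuver and obstacles for a fixed spacecraft.

### C. Thruster Layouts

**Definition 2 (Attitude Controllability).** A layout is *attitude-controllable* if any attitude state can be taken to any other by some schedule, with no condition on duration or translation.

Suppose that the body is *triaxial*, meaning $I_1<I_2<I_3$. Put $a_1=I_2^{-1}-I_3^{-1}$, $a_3=I_1^{-1}-I_2^{-1}$ and $a_2=a_1+a_3$. Define linear coordinates on momentum space by

$$\xi+\eta=\sqrt{a_1a_2}\,\Pi_3,\qquad\xi-\eta=\sqrt{a_2a_3}\,\Pi_1,\qquad\zeta=-\sqrt{a_1a_3}\,\Pi_2.$$

Euler's equations become

$$\dot\xi=\zeta\xi,\qquad\dot\eta=-\zeta\eta,\qquad\dot\zeta=\eta^2-\xi^2.\tag{4}$$

They are unchanged by reversing the sign of $\xi$ or of $\eta$, and by $(\xi,\eta,\zeta)\mapsto(\eta,\xi,-\zeta)$. We use these changes of coordinates to normalize signs. Dot products and norms always refer to the original body axes.

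The *separatrix set* $\Lambda=\{\xi\eta=0\}$ consists of two invariant planes through $e_2$. Its complement has four open *chambers*, each bounded by two half-planes called *walls*. For a thruster $(d,b)$, write $(\alpha,\beta,\gamma)$ for the coordinates of $b$.

**Definition 3 (Regular Thruster, Generic Pair).** A thruster on a triaxial body is *regular* if $\alpha\beta\gamma\ne0$. Its *side chambers* are the two chambers containing neither $b$ nor $-b$. Two thrusters $(d,b)$ and $(d',b')$ form a *generic pair* if:

1. $b$ and $b'$ lie in opposite chambers;
2. $d\cdot e_2\ne0$ and $d'\cdot e_2\ne0$;
3. $d$, $b$ and $\mathbb I^{-1}b$ are linearly independent.

## III. Attitude Motion under One-Sided Impulses

In this section and the next, $\ell=1$ and pulse sizes are written $s_j$. A body of size $\ell$ performs the same attitude motion with impulses $\ell s_j$. If pulse $j$ occurs at attitude $R_j$, the *total impulse* and *increment* of a schedule are

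$$\sigma=\sum_js_j,\qquad w=\sum_js_jR_jd_{k_j}.$$

### A. Symmetries

A schedule from $(R,\Pi)$ to $(R',\Pi')$ gives three others.

- *Rotation.* For $O\in SO(3)$, it takes $(OR,\Pi)$ to $(OR',\Pi')$ with increment $Ow$.
- *Speeding up by $\lambda>0$.* Multiplying momenta and pulse sizes by $\lambda$, and dividing durations by $\lambda$, multiplies $\sigma$ and $w$ by $\lambda$. We write $\lambda z=(R,\lambda\Pi)$.
- *Reversal.* In the opposite order, it takes $(R',-\Pi')$ to $(R,-\Pi)$. Each pulse occurs at the same attitude as before, so $\sigma$ and $w$ are unchanged.

### B. Coasting Arcs

On a triaxial body, coasts conserve

$$Q=\xi\eta,\qquad S=\tfrac12(\xi^2+\eta^2+\zeta^2).$$

These span the same space of quadratic forms as $|\Pi|^2$ and $\Pi\cdot\mathbb I^{-1}\Pi$. In the chamber $\{\xi,\eta>0\}$, the point $(\xi-\eta,\zeta)$ runs around a circle of radius $\sqrt{2(S-Q)}$ at angular rate

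$$\xi+\eta=\sqrt{4Q+(\xi-\eta)^2}.\tag{5}$$

Hence each level set of $(Q,S)$ in a chamber is either one periodic orbit, called a *polhode*, or a point of the principal axis inside that chamber.

If exactly two moments are equal, we let $\Lambda$ be the equatorial plane. There are then two chambers, and the polhodes are circles about the symmetry axis.

In both cases the period diverges as a polhode approaches a nonzero point of $\Lambda$. In the axisymmetric case it is inversely proportional to the axial momentum. In the triaxial case a polhode has points with $|\xi|\ge\sqrt S$ and points with $|\xi|\le|Q|/\sqrt S$, while $|\dot\xi|\le\sqrt{2S}\,|\xi|$.

**Lemma 1 (Phase Matching).** *Suppose that the moments are not all equal. For $0<s\le s_0$, let $\Pi^a(s)$ and $\Pi^b(s)$ lie on a common polhode, and let $P(s)\in SO(3)$ satisfy $P\Pi^b=\Pi^a$. Assume that:*

1. *all three functions are continuous and extend continuously to $s=0$, with $\Pi^a(0)\in\Lambda\setminus\{0\}$;*
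2. *either $\Pi^a\ne\Pi^b$ for all $s>0$, or $\Pi^a\equiv\Pi^b$.*

*Then there are arbitrarily small $s>0$ for which a coast takes $(R,\Pi^a)$ to $(RP,\Pi^b)$, for every $R$.*

*Proof.* Let $a$ be the unit vector along the principal axis of the chamber. Let $F(\Pi)$ be the rotation whose first two columns point along $\Pi$ and $\Pi\times a$, and let $Z(\varphi)$ be rotation about $e_1$ by $\varphi$. Since $R\Pi$ is constant, $RF(\Pi)$ changes during a coast by right multiplication by $Z(\varphi)$. Here $\varphi$ is the change in azimuth of $Ra$ about $R\Pi$, so

$$\dot\varphi=|\Pi|\,\frac{(\Pi\times a)\cdot(\Omega\times a)}{|\Pi\times a|^2}\ge\frac{|\Pi|}{I_3}.$$

The inequality holds because $a$ is a principal axis.

Coast for one full period, and then until the momentum first equals $\Pi^b$. The final attitude is $RF(\Pi^a)Z(\varphi(s))F(\Pi^b)^{-1}$. By assumption 2, $\varphi(s)$ is continuous. It tends to infinity as $s\to0$, because the period does.

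We can also write $P=F(\Pi^a)Z(\chi(s))F(\Pi^b)^{-1}$ with $\chi$ continuous on $[0,s_0]$. By the intermediate value theorem, $\varphi(s)-\chi(s)\in2\pi\mathbb Z$ for arbitrarily small $s$. ∎

In particular, take $\Pi^a\equiv\Pi^b$, and let $P$ be rotation about $\Pi^a$ by one radian. For the resulting values of $s$, the coast is dense in the torus of states with the same polhode and inertial momentum.

### C. The Steering Problem

A *steering region* $\mathcal W$ is either $\mathbb R^3$, for an attitude-controllable layout, or a side chamber of a regular thruster. In the second case only that thruster is used.

**Lemma 2 (Attitude Steering).** *(a) A layout containing a generic pair is attitude-controllable.*

*(b) Let $\mathcal W$ be a steering region and $\mathcal K\subset SO(3)\times\mathcal W$ a compact set. There are $T_s,c_s,\delta>0$ with the following property. For each $z,z'\in\mathcal K$, every state within $\delta$ of $z$ can be taken to every state within $\delta$ of $z'$ in time exactly $T_s$, with total impulse at most $c_s$. The firing order can be kept fixed, with sizes and durations depending continuously on the two states.*

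The proof is given in the Appendix. We call these schedules *slews*.

## IV. Propellant-Efficient Burns

**Definition 4 (Burn Family).** A steering region $\mathcal W$ admits *burns of efficiency $\kappa$ and order $\nu\in\{0,1\}$* if there are a compact set $\mathcal W_0\subset\mathcal W$ and a constant $C$ such that, for every $m\ge1$, some schedule with both end momenta in $\mathcal W_0$ has

$$|w|=m,\qquad\sigma\le m/\kappa,\qquad\text{duration}\le Cm^\nu.$$

It is enough to obtain an increasing, unbounded sequence of values of $m$ with bounded ratios. Speeding up by factors in a fixed compact interval fills the gaps.

### A. One Thruster

**Proposition 1 (Lossless Cycle).** *Each side chamber of a regular thruster admits burns of efficiency 1 and order 1.*

*Proof.* Normalize so that $\alpha>0>\beta$ and the chamber is $\{\xi,\eta>0\}$. The derivatives of $Q$ and $S$ in the direction $b$ form the linear map

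$$L(\Pi)=(\beta\xi+\alpha\eta,\ \alpha\xi+\beta\eta+\gamma\zeta).\tag{6}$$

Its kernel is spanned by $X_0=(\alpha,-\beta,(\beta^2-\alpha^2)/\gamma)$. Thus $Q$ and $S$ are even functions of $t$ along $X_0+tb$. For $0<t<1$, the distinct points $\Pi^\pm=X_0\pm tb$ lie in the chamber and hence on one polhode.

These points have equal norms and, by (3), equal components along $d$. There is therefore a unique rotation $P$ about $d$ with $P\Pi^-=\Pi^+$. It is continuous up to $t=1$, where $\Pi^+\in\Lambda\setminus\{0\}$. Lemma 1, with $s=1-t$, gives a value of $t$ for which a coast takes $(R,\Pi^+)$ to $(RP,\Pi^-)$.

Start at $(R,\Pi^-)$, fire a pulse of size $2t$, and perform this coast. The momentum returns to $\Pi^-$, and the thrust direction returns to $RPd=Rd$. Repeating $n$ times gives $|w|=\sigma=2tn$ in a time proportional to $n$. ∎

### B. Two Thrusters

With a second thruster, the spin can be raised and then lowered geometrically without loss. An arbitrarily large burn then takes bounded time.

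**Proposition 2 (Lossless Burns in Bounded Time).** *For a layout containing a generic pair, $\mathbb R^3$ admits burns of efficiency 1 and order 0.*

*Proof.* Normalize so that $\alpha>0>\beta$ and $\alpha'<0<\beta'$. Fix an inertial unit vector $e$. Call a state *aligned* for the first thruster if $Rd=e$ and $\Pi\cdot d=0$, and similarly for the second. An aligned thruster pushes along $e$ and, by (3), remains aligned after firing.

By condition 2 of Definition 3, $(\xi,\eta)$ are coordinates on each of the planes $d^\perp$ and $d'^\perp$. On either plane $S$ is a positive definite form in these coordinates. For large $q$, the equation $S=q|Q|$ therefore defines two rays in each quadrant. They vary continuously and tend to the two walls as $q\to\infty$. This gives the following rule.

> (∗) Let the momentum of an aligned state tend continuously, from inside a chamber, to a nonzero point of a wall. Arbitrarily close to the limit, there are states of this family from which a coast leads to an aligned state near the other wall, for whichever thruster we prescribe.

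Indeed, let $\Pi^a$ be the given momentum. Let $\Pi^b$ be the point of its polhode that lies in the prescribed thruster's plane near the other wall. Apply Lemma 1 to the rotation taking $\Pi^b$ to $\Pi^a$ and the new body thrust direction to the old one.

*Step 1: Growth.* Let $X\in d^\perp$ have $(\xi,\eta)=(\alpha,-\beta)$. The segment $X+tb$, $|t|<1$, crosses $\{\xi,\eta>0\}$ from wall to wall, and $Q$ is even along it. If $S$ were also even, $X$ would be orthogonal to $b$ and $\mathbb I^{-1}b$ as well as to $d$. Condition 3 excludes this. The change of coordinates $(\xi,\eta,\zeta)\mapsto(-\eta,-\xi,-\zeta)$ preserves our sign conventions and replaces $X$ by $-X$. We may therefore assume that $S(X+b)>S(X-b)$.

For large $q$, the equation $S=qQ$ has two solutions $t_-<t_+$ on the segment, with $t_\pm\to\pm1$. Put

$$Y=X+t_-b,\qquad\mu=\sqrt{S(X+t_+b)/S(Y)}>1.$$

By (∗), we can fix $q$ so that an aligned pulse from $Y$ to $X+t_+b$, followed by a coast, ends at an aligned state with momentum $\mu Y$. By rotation about $e$ and speeding up, this step applies to every aligned state on the ray of $Y$.

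*Step 2: Decay.* The reversal of Step 1 divides the momentum of any aligned state on the ray of $-Y$ by $\mu$. Its pulse is again along $e$.

*Step 3: Passage between the rays.* From an aligned state at $Y$, fire the first thruster until the momentum is just beyond the wall $\eta=0$, inside $\{\xi>0>\eta\}$. By (∗), choose the stopping point so that a coast aligns the second thruster near the wall $\{\xi=0,\ \eta<0\}$.

Fire the second thruster. Since $\alpha'<0$ and $\xi/|\eta|$ is as small as we wish, the momentum crosses that wall into $\{\xi,\eta<0\}$. By (∗), stop just beyond it so that a coast aligns the first thruster near the wall $\{\eta=0,\ \xi<0\}$.

The momentum is now $-c(X+tb)$, with $c>0$ and $t$ close to 1. A pulse of size $c(t-t_-)>0$ takes it to $-cY$.

*Step 4: Assembly.* Perform $n$ growth steps, then Step 3 sped up by $\mu^n$, then $n$ decay steps. The end momenta are $Y$ and $-cY$, and every pulse is along $e$. The total impulse lies between two positive multiples of $\mu^n$. The duration is bounded by a convergent geometric series. ∎

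### C. Arbitrary Controllable Layouts

**Proposition 3 (Nearly Lossless Loops).** *For any inertia tensor, any attitude-controllable layout and any $\kappa\in(0,1)$, some schedule returns to its initial attitude state with $|w|\ge\kappa\sigma>0$. Repeating it gives burns of efficiency $\kappa$ and order 1.*

*Proof.* It suffices to find, for each $\kappa'<1$, schedules with end states in a fixed compact set, arbitrarily large $\sigma$, and $|w|\ge\kappa'\sigma$. A slew then closes the loop at bounded cost. This is immediate if some $b_k=0$, so assume that all torques are nonzero.

**Case 1: The moments are not all equal.** Coasts never cross a plane of $\Lambda$. Controllability therefore requires torques strictly on both sides of each such plane.

Write $z\rightsquigarrow z'$ if schedules of arbitrarily small total impulse take $z$ arbitrarily close to $z'$. A fixed schedule acts continuously on its initial state. Hence any finite chain of schedules and $\rightsquigarrow$ links can be followed by a true schedule with arbitrarily small errors in end state, $\sigma$ and $w$. One chooses the tolerances starting from the last link.

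We claim that $z\rightsquigarrow z'$ whenever both momenta lie in $\Lambda\setminus\{0\}$ and the inertial momenta agree. From $z$, fire a pulse of size $s$ into an adjacent chamber. By Lemma 1, along a sequence $s\to0$ the ensuing coast is dense in its torus. The polhodes converge to the set of all boundary points of that chamber having the original norm; in the triaxial case this follows from (5). The claim thus holds when the momentum of $z'$ is on this boundary.

This settles the axisymmetric case of the claim. In the triaxial case, either adjacent chamber can be entered from the interior of a wall. From the $e_2$-axis, some nonnegative combination of torques enters a chamber. Passing from wall to wall proves the claim.

Call a schedule from $(R,\Pi)$ to $(R',\Pi')$ an *excursion* if $\sigma>0$ and $\Pi,\Pi'\in\Lambda\setminus\{0\}$. Let $e$ be a unit vector orthogonal to $R\Pi$ and $R'\Pi'$, and let $O$ be the half-turn about $e$. Reversal, rotation and the claim give the closed chain

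$$(R,\Pi)\to(R',\Pi')\rightsquigarrow(OR',-\Pi')\to(OR,-\Pi)\rightsquigarrow(R,\Pi).$$

It has total impulse $2\sigma$ and increment $w+Ow=2(w\cdot e)e$, and it can be traversed any number of times. It remains to find excursions with $w\cdot e/\sigma$ arbitrarily close to 1.

For a triaxial body, take any thruster $(d,b)$.

- If $\alpha\beta=0$, fire from $b$ to $2b$. With $e=Rd$, the ratio is 1.
- If $\alpha\beta\ne0$ and $d\cdot e_2\ne0$, take $X\in d^\perp$ with $(\xi,\eta)=(\alpha,-\beta)$. Fire from $X-b$ to $X+b$. Again $e=Rd$ gives ratio 1.
- If $\alpha\beta\ne0$ and $d\cdot e_2=0$, fire a small pulse $s$ from $\Pi=e_2$. Then $Q=\alpha\beta s^2$, so a coast reaches a point with $\xi=O(s^2)$. A pulse of size $O(s^2)$ from a suitable thruster makes $\xi=0$. For this excursion,
$$\sigma=s+O(s^2),\qquad w=sRd+O(s^2),\qquad R'\Pi'=R(e_2+sb)+O(s^2).$$
The vectors $e_2$ and $b$ are independent and orthogonal to $d$. We may therefore take $e=Rd+O(s)$, and the ratio tends to 1.

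For an axisymmetric body, choose thrusters $(d,b)$ and $(d',b')$ whose axial torques have opposite signs. By (3), $d'$ is not axial. Start from a unit vector $\Pi\in\Lambda\cap d^\perp$, put $e=Rd$, and fire a small pulse $s$ of the first thruster. The new polhode meets $d'^\perp$ in two points, which have antipodal limits as $s\to0$. Choose one whose limit differs from $\Pi$. For suitable small $s$, Lemma 1 gives a coast to that point which brings the second thrust direction onto $e$. A pulse of size $O(s)$ from the second thruster returns the momentum to $\Lambda\setminus\{0\}$. Both pulses are along $e$, and the inertial momentum stays orthogonal to $e$. The ratio is 1.

**Case 2: The moments are all equal.** A coast is now a uniform rotation about the constant vector $\Pi$. Controllability puts $0$ in the convex hull of the torques. By Carathéodory's theorem, after relabeling, $\sum_{j=1}^ns_jb_j=0$ with $n\le4$ and all $s_j>0$. Put $c_j=\sum_{i<j}s_ib_i$. The homogeneous system

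$$(X+\theta c_j)\cdot d_j=h,\qquad j=1,\dots,n,$$

has five unknowns. It therefore has a nonzero solution $(X,h,\theta)$ with $\theta\ge0$.

Suppose that $\theta>0$. Start at $\Pi=X$, put $e=Rd_1$, and fire the pulses $\theta s_j$ cyclically. After pulse $j$, (3) gives $\Pi\cdot d_j=h=\Pi\cdot d_{j+1}$. If $\Pi\ne0$, a coast brings the next thrust direction onto $e$. If $\Pi=0$, a slowed rest-to-rest slew does so at arbitrarily small cost. This gives the required schedules.

Suppose that $\theta=0$. Then $X\ne0$ and $X\cdot d_j=h$ for all $j$. If $|h|=|X|$, the $d_j$ coincide and we fire them together. Otherwise start at $\Pi=X$, choose a unit vector $e$ with $RX\cdot e=h$, and fire the pulses $\theta's_j$ cyclically for a small $\theta'>0$. Then $\Pi=X+O(\theta')$ throughout.

Put $\Delta=|R\Pi\cdot e-h|$. While $\Delta$ is small, a coast can bring $Rd_j$ within $C(\Delta+\theta')$ of $e$ before each pulse. By (3), that pulse changes $\Delta$ by at most

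$$\theta's_j\,|Rb_j\cdot(e-Rd_j)|\le C'\theta's_j(\Delta+\theta').$$

After total impulse $\sigma$ we thus have $\Delta+\theta'\le\theta'\exp(C'\sigma)$. For any fixed $\sigma$, letting $\theta'\to0$ gives $|w|/\sigma\to1$. ∎

## V. Plan Conversion and Theoretical Characterization

### A. Conversion Procedure

We now replace each impulse of a point-mass plan by a short burn, and correct the resulting error exactly.

**Proposition 4 (Conversion of Plans).** *Let $\mathcal W$ admit burns of efficiency $\kappa$ and order $\nu$, and let $z_0,z_1\in SO(3)\times\mathcal W$. Put $\varepsilon=\ell^{1/(2+\nu)}$. There is a $\tau\ge0$, independent of the plan and equal to zero if $\mathcal W=\mathbb R^3$, with the following property.*

*Suppose that $T>2\tau$ and that a plan of cost $J$ has all its impulses in $[\tau,T-\tau]$. Then for all small $\ell$, a schedule admissible in Definition 1 uses propellant at most $J/\kappa+O(\varepsilon)$. Its position stays within $O(\varepsilon)$ of the plan.*

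*Proof.* Put $\lambda=\varepsilon/\ell$. When a schedule of Section III is sped up by $\lambda$ and flown at size $\ell$, one unit of impulse costs $\varepsilon$ and one unit of time lasts $\varepsilon^{1+\nu}$.

Choose a compact, coast-invariant set $\mathcal W_1\subset\mathcal W$ that contains $\mathcal W_0$ and the momenta of $z_0,z_1$. If $\mathcal W=\mathbb R^3$, take a ball about the origin. Apply Lemma 2 to $\mathcal K=SO(3)\times\mathcal W_1$, and fix $z_*\in\mathcal K$.

*Step 1: End spins.* If $\mathcal W=\mathbb R^3$, then $z_0,z_1\in\lambda\mathcal K$ and nothing is needed. Otherwise apply Lemma 2 separately to the states $\mu z_0,\mu z_1$ with $1\le\mu\le2$, obtaining a duration $T'$. Repeated doubling, with one last factor in $[1,2]$, takes $z_0$ to $\lambda z_0$. By geometric summation, this needs time at most $2T'$ and propellant $O(\varepsilon)$. The same bounds hold for going from $\lambda z_1$ to $z_1$. Place these maneuvers at the ends of $[0,T]$, and set $\tau=3T'$.

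All remaining maneuvers are described before being sped up by $\lambda$.

*Step 2: Main windows.* For each impulse $\Delta v_i$ of the plan, take a burn and rotate it so that $w=\Delta v_i/\varepsilon$. Slew to its initial state, perform it, and slew to $z_*$. This takes physical time $O(\varepsilon)$, and we place it within $O(\varepsilon)$ of the planned time.

*Step 3: Correction windows.* Choose six further distinct times $t_i'\in(\tau,T-\tau)$ and unit vectors $f_i$ such that the columns $G(t_i')f_i$ form an invertible matrix $\Gamma$. They can be chosen successively, since by controllability no nonzero covector annihilates $G(t)$ on an interval.

At time $t_i'$, perform two rotated copies of a burn with $m=N$. The first is along $f_i$ and is sped up by $1/(1-y_i)$. The second is along $-f_i$ and is sped up by $1/(1+y_i)$. Precede each by a slew, and finish with a slew to $z_*$. The duration of this window does not depend on $y_i$. Its two burns give the physical increment

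$$\varepsilon N\tilde y_if_i,\qquad\tilde y_i=\frac{2y_i}{1-y_i^2}.$$

Their end states lie within $O(|y_i|)$ of their values at $y_i=0$, uniformly in $N$. By Lemma 2, the slews depend continuously on $\tilde y$ in a cube $[-c,c]^6$, with $c>0$ independent of $N$ and $\ell$.

*Step 4: Exact arrival.* Coast between windows. After the last one, slew to the state required by Step 1, timed so that the schedule reaches $z_1$ at $T$. By (1),

$$x(T)-x_1=\varepsilon N\Gamma\tilde y+\mathcal E(\tilde y),\qquad|\mathcal E|\le C_1\varepsilon+C_2(N)\varepsilon^2,$$

with $\mathcal E$ continuous. The constant $C_1$ accounts for Step 1, the slews and the widths of the main windows, and is independent of $N$. The second term accounts for the widths of the correction windows.

Fix $N$ large and then take $\ell$ small. The map $\tilde y\mapsto-\Gamma^{-1}\mathcal E(\tilde y)/(\varepsilon N)$ sends the cube into itself. Brouwer's theorem gives a fixed point, at which $x(T)=x_1$.

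The main burns cost at most $J/\kappa$, and everything else costs $O(\varepsilon)$. The position response at any time is a Lipschitz function of the time of an impulse, so the position error is uniformly $O(\varepsilon)$. The planned path is a compact subset of $\mathcal O$. The body is therefore collision-free for small $\ell$. ∎

### B. Theoretical Characterization

**Theorem 1 (Exactness of the 2-Norm Cost).** *For every inertia tensor, every attitude-controllable layout, and all boundary states, final times and open sets $\mathcal O$,*

$$\lim_{\ell\to0}J_\ell=J^*.$$

*Proof.* Propositions 3 and 4 give $\limsup J_\ell\le J/\kappa$ for every plan of cost $J$ and every $\kappa\in(0,1)$. Take the infimum over plans, let $\kappa\to1$, and use $J_\ell\ge J^*$. ∎

The rate of convergence is sharp for plans that satisfy Lawden's primer vector conditions [15] strictly.

**Definition 5 (Nondegenerate Two-Impulse Rendezvous).** The problem is a *nondegenerate two-impulse rendezvous* if there are $\psi\in\mathbb R^6$ and $c>0$ such that $p(t)=G(t)^{\mathsf T}\psi$ satisfies the following conditions.

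1. $|p(0)|=|p(T)|=1$ and $|p(t)|\le1-c\min(t,T-t)$.
2. Some plan consists of positive multiples of $p(0)$ at time $0$ and $p(T)$ at time $T$.
3. The unforced motion from $x_0$ misses the goal position at time $T$.
4. No thruster initially points exactly along $p(0)$.

For example, consider a rest-to-rest transfer between distinct positions whose connecting segment lies in $\mathcal O$ and has direction $e$. As $T\to0$, the primer of the two-impulse transfer converges in $C^1$, as a function of $t/T$, to $(1-2t/T)e$. The conditions thus hold for small $T$ and almost every initial attitude.

**Theorem 2 (Square-Root Law).** *(a) If the layout contains a generic pair, then $J_\ell\le J+O(\sqrt\ell)$ for every plan of cost $J$. On a triaxial body, almost every attitude-controllable layout contains such a pair.*

*(b) For a nondegenerate two-impulse rendezvous, with any inertia tensor and any layout, there is a $c'>0$ such that $J_\ell\ge J^*+c'\sqrt\ell$ for all small $\ell$.*

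*When both hypotheses hold, $J_\ell-J^*=\Theta(\sqrt\ell)$.*

*Proof.* (a) The bound follows from Lemma 2(a) and Propositions 2 and 4. Outside a null set of mounting positions and directions, every torque lies in a chamber and every thruster satisfies conditions 2 and 3 of Definition 3. Controllability requires torques on both sides of both separatrix planes. The occupied chambers therefore include an opposite pair.

(b) Pairing (1) with $\psi$ shows that the two-impulse plan is optimal and that $J^*=\psi\cdot(x_1-e^{AT}x_0)$. The excess $E$ of any admissible schedule over $J^*$ is thus

$$E=\sum_ju_j\bigl(1-p(t_j)\cdot R(t_j)d_{k_j}\bigr)\ge c\sum_ju_j\min(t_j,T-t_j),\tag{7}$$

and every term is nonnegative. We may assume that $E\le\sqrt\ell$.

A pulse changes the final position by at most $Cu_j(T-t_j)$. By (7), pulses after $T/2$ change it by $O(E)$ in total. Condition 3 therefore forces the pulses in $[0,T/2]$ to total at least some $c_0>0$ when $\ell$ is small.

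By condition 4, there is a $\theta\in(0,T/2)$ such that $1-p(t)\cdot Rd_k\ge\theta$ for all $k$ whenever $t\le\theta$ and $\|R-R(0)\|\le\theta$. Let $t_*$ be the first time at which $t=\theta$ or $\|R(t)-R(0)\|=\theta$. By (7), the pulses in $[0,t_*]$ total at most $E/\theta$. Hence $|\Omega|\le C(1+E/\ell)$ on this interval, and

$$t_*\ge\frac{c_1}{1+E/\ell}$$

for some $c_1>0$. For small $\ell$, the pulses in $(t_*,T/2]$ total at least $c_0/2$. Now (7) gives $E\ge cc_0t_*/2$. Thus $E(\ell+E)\ge c_2\ell$ for some $c_2>0$, which proves (b). ∎

**Theorem 3 (Rendezvous with One Thruster).** *Let a triaxial body have a single regular thruster, and let the momenta of $z_0$ and $z_1$ lie in the same side chamber. There is a $\tau>0$ such that, if $T>2\tau$, every plan of cost $J$ with its impulses in $[\tau,T-\tau]$ gives*

$$J_\ell\le J+O(\ell^{1/3}).$$

*If both end spins are multiplied by $\mu>0$, then $\tau$ may be replaced by $\tau/\mu$.*

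*Proof.* Combine Propositions 1 and 4. For the last statement, speed up the slews in Step 1 of Proposition 4 by $\mu$. ∎

**Remark 1 (The Condition on the Spin).** Some condition on the spin is necessary. Suppose that the momentum starts in the closure of the chamber containing $b$, for instance at rest. It then stays there. By the Cauchy-Schwarz inequality, a pulse $u$ raises $\sqrt{|Q|}$ by at least $\sqrt{|\alpha\beta|}\,u/\ell$. A bounded final spin therefore permits only $O(\ell)$ total impulse.

**Remark 2 (Stuck-Off Failures).** Mount $F+1$ thrusters in general position with torques in each of two opposite chambers. Any $F$ failures among these $2F+2$ thrusters leave a generic pair, so Theorem 2 still applies. With only $F+1$ regular thrusters whose torques share a chamber, any $F$ failures leave Theorem 3 available with the same side chambers. Subject to its spin and coast conditions, the survivor can fly any point-mass abort plan at that plan's cost plus $O(\ell^{1/3})$.

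### C. Gravity-Gradient Torque

The gravity gradient adds to $\dot\Pi$ a smooth term $D(t,R)$ that does not depend on $\ell$. It does not alter the limit.

**Corollary 1 (Environmental Torques).** *Let the layout be attitude-controllable for (2). Theorem 1 remains true if any smooth term $D(t,R)$, independent of $\ell$, is added to $\dot\Pi$.*

*Proof.* The bound $J_\ell\ge J^*$ is unaffected. The upper bound uses coasts, slews, and copies of the loop of Proposition 3, which contains a slew. The Appendix constructs slews with full rank, meaning that their parameters control the end state and duration to first order. The loop inherits this property.

Consider one such piece, started at time $t_0$ and sped up by $\mu$. In its own time scale the torque is $\mu^{-2}D(t_0+t/\mu,R)$. This is smooth in $(1/\mu,t_0)$, and $\mu$ is comparable to $\lambda$. By the implicit function theorem, parameter changes of size $O(\lambda^{-2})$ restore the piece's end state and duration. The changes are continuous in all the data, and uniform by compactness. Summed over the pieces, they alter the propellant and translation by $O(\lambda^{-2})$, which is $O(\varepsilon)$.

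A coast between windows changes $|\Pi|$ by $O(1)$. It therefore stays in $\lambda\mathcal K$ if we enlarge the ball $\mathcal W_1$ while keeping $z_*$ fixed. The proof of Proposition 4 now applies. ∎

## VI. Conclusions

For a small rigid spacecraft with ideal impulsive thrusters, the 2-norm cost is the true propellant cost to leading order whenever the attitude is controllable. A point-mass planner such as that of [1] therefore minimizes the correct limiting objective, even after failures that make torque-free firing impossible. With a generic pair of thrusters, the excess on a nondegenerate two-impulse rendezvous has order exactly $\sqrt\ell$. A single regular thruster also attains the planned cost in the limit, given suitable end spins and coasts.

The constructions are open-loop existence proofs, and their constants have not been estimated. They use spin rates of order $\ell^{-2/3}$ in Theorems 1 and 3, and up to $\ell^{-1}$ in Theorem 2. They do not enforce finite thrust, a minimum impulse bit, pointing constraints or plume constraints. In Theorems 2 and 3, however, all but a vanishing amount of the impulse is exactly parallel to the planned increments. The best exponent for one thruster, and the propellant cost of a fixed limit on spin rate, remain open.

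## Appendix: Proof of the Attitude Steering Lemma

Step 1 uses control directions that positively span along a periodic orbit, as in [12]. Step 3 is the lifting argument for compact symmetry groups of [13].

*Step 1: Steering the momentum.* Label the polhodes of a chamber by $y=(Q,S)$. Call a polhode *flexible* if the derivatives of $(Q,S)$ along the available torques, taken at all its points, positively span $\mathbb R^2$.

A flexible polhode can be joined to and from every nearby one. To see this, choose finitely many points and torques whose derivatives $v_i$ positively span. The cross product of the coordinate gradients of $Q$ and $S$ is the vector field (4), so $(Q,S)$ has a smooth local section through each chosen point. Coast to each section in turn and fire a pulse $s_i\ge0$. This changes $y$ by $\sum_is_iv_i+O(|s|^2)$.

Positive spanning gives a continuous choice $s(y')\ge0$ with $\sum_is_iv_i=y'$ and $|s|\le C|y'|$. By Brouwer's theorem, the attainable labels fill a neighborhood of $y$. The same argument applies backward in time. Consequently, all polhodes in a connected family of flexible ones can be joined to each other.

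For a regular thruster, use the normalization and the map $L$ of Proposition 1. A polhode with $S/Q=q$ generates the convex cone $\{S\le qQ\}$ in the chamber. For large $q$ this cone contains $X_0\in\ker L$ in its interior. Since $L$ has rank two, it maps the cone onto $\mathbb R^2$, and the polhode is flexible. These polhodes form a connected family. The line parallel to $b$ through any point of the chamber meets a wall in each direction, at points where $S/Q\to\infty$. Every point can therefore reach this family and be reached from it. Thus any two momenta in the side chamber can be joined.

For a generic pair, normalize instead so that $\alpha,\beta>0>\alpha',\beta'$, and consider the chamber $\mathcal C=\{\xi,\eta>0\}$. Suppose that one of its polhodes is not flexible. Then some nonzero combination $c_1\,dS+c_2\,dQ$ is nonnegative on both torques at all its points. Adding the values at $(\xi,\eta,\zeta)$ and $(\eta,\xi,-\zeta)$ gives

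$$(c_1+c_2)(\alpha+\beta)(\xi+\eta)\ge0,$$

and the same with $\alpha'+\beta'$. Hence $c_2=-c_1\ne0$. The function $c_1[(\alpha-\beta)(\xi-\eta)+\gamma\zeta]$ is then nonnegative on a circle centered at the origin. This forces $\alpha=\beta$ and $\gamma=0$, so $b$ lies on a principal axis, contrary to Definition 3.

All polhodes of $\mathcal C$ can thus be joined. Points on its axis are left and entered by small pulses along $b$. Finally, for any $\Pi,\Pi'$ and large $s$, both $\Pi+sb$ and $\Pi'-sb'$ lie in $\mathcal C$. Any two momenta in $\mathbb R^3$ can therefore be joined.

From now on, $\mathcal W$ is either a side chamber of a regular thruster, or $\mathbb R^3$ for a layout that can join any two momenta. This covers both parts of Lemma 2.

*Step 2: Full rank.* Adjoin a clock to the attitude state. Coasts and pulses are the forward flows of

$$f=(R\widehat\Omega,\ \Pi\times\Omega,\ 1),\qquad g_{b_k}=(0,b_k,0).$$

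Let $V$ be the space of vectors $a$ for which $g_a$ belongs to their Lie algebra. Since $[g_a,[g_a,f]]=2g_{a\times\mathbb I^{-1}a}$, the space $V$ is invariant under Euler's equations. It also contains the torques. If all momenta can be reached from $0$, it follows that $V=\mathbb R^3$.

For a regular thruster we list the proper invariant subspaces. An invariant line consists of equilibria, because $S$ is conserved, and so is a principal axis. An invariant plane $\zeta=c_1\xi+c_2\eta$ would require $\eta^2-\xi^2\equiv c_1^2\xi^2-c_2^2\eta^2$, which is impossible. An invariant plane $c_1\xi+c_2\eta=0$ requires $c_1c_2=0$. None of these subspaces contains a regular torque, so again $V=\mathbb R^3$.

The fields $g_a$ now span the momentum directions. The brackets $[g_a,f]$ add the attitude directions, and $f$ adds the clock.

We use Krener's theorem in the following form [14; 11, Ch. 8]. If smooth vector fields generate a Lie algebra of full rank everywhere, then from each point some composition of their flows has full rank with respect to its flow times, at arbitrarily small positive values of those times. Thus every state starts an arbitrarily short schedule whose end state and duration depend submersively on positive parameters. We say that it has *full rank*. Any schedule containing it also has full rank, since the other pieces act by diffeomorphisms.

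*Step 3: Steering the attitude.* Fix $\Pi_*\in\mathcal W$. The rotations $P$ such that $(P,\Pi_*)$ can be reached from $(\mathrm{Id},\Pi_*)$ form a semigroup. By Step 2, an open set of attitudes is reachable over some momentum in $\mathcal W$. A fixed schedule back to $\Pi_*$ multiplies them on the right by a fixed rotation. The semigroup therefore contains a nonempty open set $U$.

For $P\in U$, positive powers of $P$ come arbitrarily close to $P^{-1}$, by compactness. Some $P^nU$ thus contains a neighborhood of the identity, and the semigroup is all of $SO(3)$. Hence any two states of $SO(3)\times\mathcal W$ can be joined. This proves Lemma 2(a). By starting with a short piece from Step 2, the joining schedule can be given full rank.

*Step 4: Uniformity.* Fix $z_*\in SO(3)\times\mathcal W$. By the implicit function theorem and compactness, every state of $\mathcal K$ can be joined to and from $z_*$ by full-rank schedules of duration at most some $T_1$. The durations of loops at $z_*$ form an additive semigroup containing an interval. They therefore include a half-line $[T_2,\infty)$.

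Any two states of $\mathcal K$ are consequently joined by a full-rank schedule of duration exactly $T_s=2T_1+T_2$. The implicit function theorem extends it to a smooth family of full-rank schedules of the same duration for nearby end states. A finite subcover of $\mathcal K\times\mathcal K$ gives $c_s$, and its Lebesgue number gives $\delta$. This proves Lemma 2(b). ∎
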